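# Robust Bootstrap Confidence Sets in Every Sublinear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for linear regression that are built from the excess Huber loss and calibrated by the multiplier bootstrap. For $d$ covariates, $n$ observations and errors with four moments, Chen and Zhou (2020) bounded the coverage error by $(d^3/n)^{1/4}$, up to a logarithm. Under the same conditions on the data, we show that Bernoulli weights and a robustification parameter of order $n^{1/4}$ reduce the error to $n^{-1/2}+d/n$, up to a power of $\log(en/d)$. The bootstrap is therefore valid whenever $d=o(n)$, with no recentring or bias correction. The term $d/n$ cannot be removed, even for Gaussian errors. Both choices matter: every other symmetric weight law breaks down beyond $d=n^{4/5}$, and the smaller robustification parameter used previously can break down beyond $d=n^{1/2}$.

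## 1 Introduction

Least squares is at its best when the noise is nearly Gaussian. If the noise has only a few moments, its deviations depend polynomially on the confidence level (Catoni, 2012), and the loss of Huber (1964) becomes attractive. With a robustification parameter that grows with the sample, Huber's estimator has sub-Gaussian deviations even under asymmetric noise (Fan, Li and Wang, 2017; Sun, Zhou and Fan, 2020). Accurate estimation requires only that the sample size be a large multiple of the dimension. The guarantees for the accompanying bootstrap confidence sets ask for far more data. This paper closes that gap.

### 1.1 Confidence sets

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where
$$Y=X^\top\theta^*+\varepsilon,\qquad \theta^*\in\mathbb R^d .$$
A sublevel set of the empirical loss is a confidence set for $\theta^*$, and its level can be calibrated by reweighting the observations at random. Spokoiny and Zhilova (2015) justified this scheme for likelihoods when $d^3/n$ is small. Chen and Zhou (2020, Theorem 2.6) treated the Huber loss and errors with four moments. With Gaussian weights and robustification parameter $\tau\asymp\{n/(d+t)\}^{1/4}$, their coverage error is at most
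$$C\{(d+t)^3/n\}^{1/4}+16e^{-t},$$
which gives validity for $d=o(n^{1/3})$.

Their proof combines a Wilks expansion with a Gaussian approximation over balls. The second ingredient has since been sharpened by Zhilova (2020) and by Fang and Koike (2024). The latter reach $d=o(n)$ for sums of independent vectors and their bootstrap versions. Naumov, Samsonov, Spokoiny and Ulyanov (2026) obtained the optimal Gaussian approximation error $d/n$ for such sums over centred balls when $d\ge5$.

The excess loss, however, is not the squared norm of a sum. The square-root Wilks expansions of Chen and Zhou have remainders of order $d/\sqrt n$, so inserting a better central limit theorem cannot take their argument past $d=\sqrt n$. Even without resampling, the chi-squared approximation of a non-quadratic likelihood ratio is generally confined to $d=o(n^{2/3})$ (Portnoy, 1988; Naumov et al., 2026). For other resampling problems in regression of growing dimension, see Mammen (1993) on least squares contrasts and $F$-statistics, and El Karoui and Purdom (2018) on failures when $d\asymp n$.

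### 1.2 Critical dimensions

Our results are summarized below. Here $v^4$ bounds the conditional fourth moment of the noise, and all weights are symmetric about one. The last row is the main result. The exponent of each critical dimension is shown to be sharp.

| Weights | $\tau$ | Coverage error, up to logarithms | Critical dimension |
|---|---|---|---|
| any | $v\{n/(d+\log n)\}^{1/4}$ | $d/\sqrt n$ | $n^{1/2}$ |
| not Bernoulli | $vn^{1/4}$ | $n^{-1/2}+d/n+d^{5/2}/n^2$ | $n^{4/5}$ |
| $2\,\mathrm{Ber}(1/2)$ | $vn^{1/4}$ | $n^{-1/2}+d/n$ | $n$ |

Bernoulli weights refit the model on a random subsample of about half the data, an idea that goes back to Hartigan (1969). Chen and Zhou used them in simulations.

The proof rests on two observations. First, reweighting the Hessian inflates the bootstrap statistic, while the use of fitted residuals deflates it, and for Bernoulli weights an exact trace identity balances the two effects. Second, the squared modulus of the bootstrap characteristic function can be expressed through a quadratic form in the truncated *errors*. This yields decay at high frequencies, although the statistic is not polynomial in the weights. We combine these observations with three classical devices: Lindeberg's replacement method, the symmetrization argument of Götze (1979), and the removal of the diagonal of a quadratic form, as in Bai and Saranadasa (1996).

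### 1.3 Organization of the paper

Section 2 describes the procedure and states the upper bounds. Section 3 gives the lower bounds, and Section 4 discusses what remains open. All proofs are in the supplementary material.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set, and $\|\cdot\|_p$ for the $\ell_p$-norm. For a matrix $N$, the operator and Frobenius norms are $\|N\|$ and $\|N\|_F$, and $N^\circ$ is $N$ with its diagonal set to zero. The identity matrix is $\mathrm I$. We assume $1\le d\le n$ and put
$$L=\log(en/d).$$
Positive constants $c,C$ depend only on the quantities $A_0,A_U,A_R$ and $v/\sigma$ introduced below. The letter $k$ denotes an absolute constant. All three may change from line to line.

## 2 Robust bootstrap confidence sets

### 2.1 Preliminaries

The Huber loss is $\ell_\tau(x)=x^2/2$ for $|x|\le\tau$ and $\ell_\tau(x)=\tau|x|-\tau^2/2$ otherwise. Define
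$$\mathcal L(\theta)=\sum_{i=1}^n\ell_\tau(Y_i-X_i^\top\theta),\qquad \hat\theta\in\operatorname*{argmin}_\theta\mathcal L(\theta),\qquad T=\mathcal L(\theta^*)-\mathcal L(\hat\theta).$$
Our condition on the data is the one in Theorem 2.6 of Chen and Zhou (2020).

**Condition 2.1.** (i) The matrix $\Sigma=\mathbb E(XX^\top)$ is positive definite, and $Z=\Sigma^{-1/2}X$ satisfies $\mathbb P(|u^\top Z|\ge A_0t)\le2e^{-t^2}$ for all unit vectors $u$ and all $t\ge0$. (ii) Almost surely, $\mathbb E(\varepsilon\mid X)=0$, $\mathbb E(\varepsilon^2\mid X)=\sigma^2>0$ and $\mathbb E(\varepsilon^4\mid X)\le v^4$.

We shall recommend $\tau=vn^{1/4}$ in every dimension. This choice keeps the sub-Gaussian deviations that motivate the Huber loss.

**Theorem 2.1.** *Assume Condition 2.1 and let $\tau=vn^{1/4}$. If $1\le t\le\sqrt n$ and $n\ge C(d+t)$, then*
$$\mathbb P\Big\{|\Sigma^{1/2}(\hat\theta-\theta^*)|>C\sigma\sqrt{(d+t)/n}\Big\}\le3e^{-t}.$$

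### 2.2 Multiplier bootstrap

Let $U_1,\dots,U_n$ be IID and independent of the data, and let $W_i=1+U_i$. For a radius $R$, put
$$\mathcal L^\flat(\theta)=\sum_{i=1}^nW_i\,\ell_\tau(Y_i-X_i^\top\theta),\qquad T^\flat=\mathcal L^\flat(\hat\theta)-\min_{|\theta-\hat\theta|\le R}\mathcal L^\flat(\theta).$$
Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. The critical value and the confidence set are
$$z_\alpha^\flat=\inf\{z\ge0:\mathbb P^*(T^\flat>z)\le\alpha\},\qquad \mathcal C_\alpha=\{\theta:\mathcal L(\theta)-\mathcal L(\hat\theta)\le z^\flat_\alpha\}.$$
This is Algorithm 1 of Chen and Zhou (2020). Its coverage error is
$$\Delta_n=\sup_{0<\alpha<1}\big|\mathbb P(\theta^*\in\mathcal C_\alpha)-(1-\alpha)\big|.$$

**Condition 2.2.** (i) The variable $U_1$ is symmetric, has variance one, and satisfies $\mathbb P(|U_1|\ge A_Ut)\le2e^{-t^2}$ for $t\ge0$. (ii) Either all eigenvalues of $R\Sigma^{1/2}/\sigma$ lie in $[1/A_R,A_R]$, or $W_1\ge0$ and $R=\infty$.

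The first option in (ii) is the usual choice $R\asymp v$ when the spectrum of $\Sigma$ is bounded away from zero and infinity. Nonnegative weights need neither a radius nor a condition on the spectrum.

### 2.3 Theoretical results

Set $\omega=0$ if $W_1\sim2\,\mathrm{Ber}(1/2)$, that is, if $U_1^2=1$ almost surely, and set $\omega=1$ otherwise. Define
$$\Lambda_0=\frac dn+\frac{\sigma^2}{\tau^2}\Big(1+\frac{d^{3/2}}n\Big)+\frac{n\sigma^6}{\tau^6\sqrt d},\qquad \Lambda=\Lambda_0+\omega\,\frac{d^{5/2}}{n^2}.$$
We begin with the accuracy of the bootstrap distribution function.

**Theorem 2.2.** *Assume Conditions 2.1 and 2.2, and let $0<\tau\le vn^{1/4}$. With probability at least $1-Ce^{-cL^2}$,*
$$\sup_{z\ge0}\big|\mathbb P(T\le z)-\mathbb P^*(T^\flat\le z)\big|\le C\big(\Lambda+\sqrt d\,\sigma^2/\tau^2\big)L^k .$$

For Bernoulli weights and $\tau=vn^{1/4}$, this bound is $CL^k\sqrt{d/n}$. Its leading term comes from a random shift that $T$ and $T^\flat$ share. The shift has no effect on coverage, and so the next bound is smaller.

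**Theorem 2.3 (Validity in every sublinear dimension).** *Under the conditions of Theorem 2.2,*
$$\Delta_n\le C\Lambda L^k.$$
*In particular, if $W_i\sim2\,\mathrm{Ber}(1/2)$ and $\tau=vn^{1/4}$, then*
$$\Delta_n\le C\Big(\frac1{\sqrt n}+\frac dn\Big)\log^k\frac{en}d ,\tag{2.1}$$
*and $\Delta_n\to0$ whenever $d=o(n)$.*

All three rates in Section 1.2 follow by substituting $\tau$ and $\omega$ into $\Lambda$.

**Remark 2.1 (Sample size scaling).** Up to logarithms, (2.1) gives the one-dimensional rate $n^{-1/2}$ for every $d\le\sqrt n$. The earlier bound is of order $n^{-1/4}$ for fixed $d$ and becomes trivial at $d=n^{1/3}$. Theorem 2.3 also covers the weights and tuning of Chen and Zhou, for which it replaces $(d^3/n)^{1/4}$ by $d/\sqrt n$, up to logarithms.

## 3 Lower bounds

In this section $n\to\infty$, while $A_0,A_U,A_R$ and $v/\sigma$ stay bounded. The first result holds for every design allowed by Condition 2.1.

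**Theorem 3.1.** *In the setting of (2.1), let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$. If $d\to\infty$ and $d/n\to0$, then*
$$\liminf_{n\to\infty}\frac nd\,\Delta_n\ge\frac1{8\sqrt3\,\pi}.$$

By a subsequence argument, $\Delta_n\ge cd/n$ in this model whenever $C\le d\le cn$. Hence the range $d=o(n)$ cannot be enlarged to $d\le\gamma n$ for any $\gamma>0$.

**Remark 3.1 (The term $n^{-1/2}$).** Take $d=1$, $X=1$, $n$ even and $\varepsilon$ uniform on $\{-1,1\}$. Then $T=0$ with probability at least $cn^{-1/2}$. Since $z_\alpha^\flat\ge0$, letting $\alpha\uparrow1$ gives $\Delta_n\ge cn^{-1/2}$.

The second result explains our choice of weights and of $\tau$.

**Theorem 3.2.** *Let the law of $U_1$ be fixed, assume Condition 2.2, and let $d=\lfloor n^a\rfloor$.*

*(i) Let $\omega=1$, $\tau=vn^{1/4}$ and $4/5<a<1$. For any models satisfying Condition 2.1 and any $\alpha<1/2$, we have $\mathbb P(\theta^*\in\mathcal C_\alpha)\to1$.*

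*(ii) Let $\tau=v\{n/(d+\log n)\}^{1/4}$ and $1/2<a<2/3$. There is a sequence of models satisfying Condition 2.1 for which $\mathbb P(\theta^*\in\mathcal C_\alpha)\to0$ for every $\alpha\in(0,1)$.*

## 4 Discussion

With Bernoulli weights, the ordinary multiplier bootstrap calibrates the excess Huber loss for all $d=o(n)$. The bound (2.1) is optimal up to logarithms for $d=1$ and for $\sqrt n\le d\le cn$. We do not know whether it is optimal in between, and we have not optimized the exponent $k$. Like the theorem it improves, Theorem 2.3 takes $v$ as given and assumes a constant conditional variance. The latter assumption enters our trace identity, so heteroscedastic errors would need a different argument.

# Supplementary Material

## A Notations and preliminaries

### A.1 Notations

Rescale so that $\sigma=1$, and put $h=d/n$. Except in Section B.1, we assume that
$$\Lambda_0L^{k_0}\le c_0,\qquad\text{and}\qquad \log n\le CL\ \text{ if }\omega=1. \tag{A.1}$$
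Here $k_0$ is a large absolute constant and $c_0$ is a small constant, both chosen last. Theorems 2.2 and 2.3 are trivial otherwise, since $\omega=1$ and $\Lambda\le1$ force $d\le n^{4/5}$. Under (A.1), both $L$ and $\tau$ are large.

An event is *negligible* if its probability, over data and weights, is at most $Ce^{-cL^2}$. Note that $e^{-cL^2}\le Ch^2$. By Markov's inequality, the conditional probability of a negligible event is at most $Ce^{-cL^2}$ outside another negligible event. We use this without comment.

Adapting a notation from random matrix theory, we write $V\prec a$, or $V=O_\prec(a)$, if $|V|\le CL^ka$ outside a negligible event. By (A.1), any quantity that is $O_\prec(\Lambda_0^{1/2})$ may be taken smaller than a prescribed constant. Also $w:=1+\max_i|U_i|\prec1$.

Put
$$\psi_i=\ell_\tau'(\varepsilon_i),\qquad m_i=\mathbb E(\psi_i\mid X_i),\qquad \xi_i=\psi_i-m_i,\qquad \sigma_i^2=\mathbb E(\xi_i^2\mid X_i),$$
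and let $\psi,m,\xi$ be the corresponding vectors. Markov's inequality gives $|m_i|\le v^4\tau^{-3}$ and $0\le1-\mathbb E(\psi_i^2\mid X_i)\le v^4\tau^{-2}$. Moreover, $\sqrt d\,\tau^{-4}$ is the geometric mean of $\sqrt d\,h\tau^{-2}$ and $n\tau^{-6}/\sqrt d$. Therefore
$$\begin{gathered}\tau^4\le Cn,\qquad\mathbb E(\varepsilon_i^4\mid X_i)\le C,\qquad|\sigma_i^2-1|+m_i^2\le C\tau^{-2},\\ h+\tau^{-2}+\sqrt d\,(h\tau^{-2}+\tau^{-4})+|m|^2/\sqrt d\le C\Lambda_0 .\end{gathered}\tag{A.2}$$
In particular, $n^{-1/2}\le C\Lambda_0$ and $|m|^2\le C\sqrt d$. The lemmas and propositions below use Condition 2.1(ii) and the definition of $\Lambda_0$ only through (A.1) and (A.2).

Let $Z_i=\Sigma^{-1/2}X_i$, $S_n=n^{-1}\sum_iZ_iZ_i^\top$ and $x_i=(nS_n)^{-1/2}Z_i$. Let $Q$ be the matrix with rows $x_i^\top$, so that $Q^\top Q=\mathrm I$. If $S_n$ is singular, take any fixed $Q$ with this property. Write $H=QQ^\top=(h_{ij})$, $h_i=h_{ii}$ and $D=\operatorname{diag}(U_i)$, and define
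$$G=Q^\top DQ,\qquad K=Q^\top D^2Q-\mathrm I,\qquad P=(\mathrm I-H)DQ=DQ-QG .$$
Then $K=0$ if $\omega=0$, and in general
$$P^\top P=\mathrm I-G^2+K. \tag{A.3}$$
Finally, with $\hat\psi=(\mathrm I-H)\psi$, put
$$\begin{gathered}g=Q^\top\psi,\qquad s=P^\top\psi=\sum_iU_i\hat\psi_ix_i,\qquad F=s^\top(\mathrm I+G)^{-1}s,\\ \hat V=\sum_i\hat\psi_i^2x_ix_i^\top,\qquad M=\sum_ih_i\psi_i^2 .\end{gathered}$$
The inverse of a singular matrix is read as zero. Expectation given the design and the weights is denoted by $\mathbb E_\varepsilon$.

### A.2 Technical lemmas

We use the following published inequalities, often conditionally.

**(T1)** (Talagrand, 1989.) Let $V_i$ be independent centred random vectors in a normed space, with $\|V_i\|\le b$. For $p\ge1$,
$$\Big(\mathbb E\Big\|\sum V_i\Big\|^p\Big)^{1/p}\le Cp\Big(\mathbb E\Big\|\sum V_i\Big\|+b\Big).$$
Taking $p=L^2$ gives $\|\sum V_i\|\prec\mathbb E\|\sum V_i\|+b$.

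**(T2)** (de la Peña and Montgomery-Smith, 1995.) Let $\eta_i$ be independent, let $(\eta_i')$ be an independent copy, and let $f_{ij}$ be vector-valued kernels. For $t>0$,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(\eta_i,\eta_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}f_{ij}(\eta_i,\eta_j')\Big\|\ge t\Big).$$

**(T3)** (Bernstein's inequality; Götze, Sambale and Sinulis, 2021, Proposition 1.1.) Let $\eta$ have independent centred coordinates with sub-exponential norms at most $C$. For a fixed vector $a$, a fixed matrix $B$ and $t\ge1$, with probability at least $1-4e^{-t}$,
$$|a^\top\eta|\le Ct|a|,\qquad|\eta^\top B\eta-\mathbb E\,\eta^\top B\eta|\le Ct^2\|B\|_F .$$

**(T4)** (Bentkus, 2005.) Let $V_i\in\mathbb R^d$ be independent and centred, and let their sum have invertible covariance $V$. On convex sets, the law of the sum differs from $\mathcal N(0,V)$ by at most $Cd^{1/4}\sum_i\mathbb E|V^{-1/2}V_i|^3$.

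**Lemma A.1.** *The following bounds hold.*

*(i) $\|S_n-\mathrm I\|\prec\sqrt h$ and $\max_ih_i\prec h$.*

*(ii) Simultaneously for all $I\subset\{1,\dots,n\}$, $\ \|\sum_{i\in I}x_ix_i^\top\|\prec h+\sqrt{|I|/n}$.*

*(iii) Let $a_i$ be IID, independent of the data, with sub-exponential norm at most $C$ and $\max_i|a_i|\prec1$. For each fixed $I$,*
$$\Big\|\sum_{i\in I}a_ix_ix_i^\top-\frac{|I|}n(\mathbb Ea_1)\mathrm I\Big\|\prec\sqrt h .$$
*In particular, $\|G\|+\|K\|\prec\sqrt h$.*

*Proof.* Fix $I$ and numbers $|a_i|\le1$. Bernstein's inequality on a $1/4$-net of the unit sphere shows that, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_{i\in I}a_i(Z_iZ_i^\top-\mathrm I)\Big\|\le C\big\{\sqrt{|I|(d+t)}+d+t\big\}.$$
Taking $t=L^2$ bounds $S_n-\mathrm I$. Applied conditionally to $a_i/\max_j|a_j|$, together with $\sum_{i\in I}(a_i-\mathbb Ea_1)\prec\sqrt n$, it also gives (iii).

Next take $a_i=1$ and $t=L^2+2j\log(en/j)$ for the sets of size $j\ge1$. A union bound gives, outside a negligible event and for all $I$,
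$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\le C\,\frac{d+L^2+|I|\log(en/|I|)}n .$$
This proves (ii). For singletons it gives $\max_ih_i\prec h$, because $\log(en)\le L+d$. ∎

Let $N$ be an $n\times n$ matrix determined by the design and the weights. We say that $N$ has *size* $\nu$ if $\|N\|\prec\nu$, its largest row or column norm is $O_\prec(\nu\sqrt h)$, and $\max_{i,j}|N_{ij}|\prec\nu h$. In that case $N^\top$ and $N^\circ$ also have size $\nu$. By Lemma A.1, the matrix $D_1QBQ^\top D_2$ has size $\nu$ whenever $\|B\|\prec\nu$ and $D_1,D_2$ are diagonal with norms $O_\prec(1)$.

Put $I_0=\{i:|\varepsilon_i|>\tau/2\}$. Since $n\tau^{-4}\ge c$, (T1) gives $|I_0|\prec n\tau^{-4}$.

**Lemma A.2.** *If $N$ has size $\nu$, then*

*(i) $|N\psi|^2\prec\nu^2d$ and $\|N\psi\|_4^4\prec\nu^4nh^2$;*

*(ii) $\sum_{i\in I_0}(N\psi)_i^2\prec\nu^2\Lambda_0\sqrt d$;*

*(iii) $\psi^\top N\psi-\sum_i\sigma_i^2N_{ii}\prec\nu\sqrt d$. If $\nu=h$, then $\psi^\top N\psi-\operatorname{tr}N\prec\Lambda_0\sqrt d$.*

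*Proof.* By scaling, take $\nu=1$ for all but the last assertion.

(i) We have $\mathbb E_\varepsilon|N\xi|^2\prec d$ and
$$\mathbb E_\varepsilon\|N\xi\|_4^4\le C\sum_i\Big(\sum_jN_{ij}^2\Big)^2\prec nh^2.$$
The vector $N\xi$ is a sum of independent terms whose $\ell_2$- and $\ell_4$-norms are $O_\prec(\tau\sqrt h)$. Moreover, $\tau\sqrt h\le C(nh^2)^{1/4}\le C\sqrt d$. So (T1) proves both bounds for $N\xi$. They hold for $Nm$ as well, because $|Nm|\prec|m|$ and
$$\|Nm\|_4^4\le\|Nm\|_\infty^2|Nm|^2\prec h|m|^4\le Chd=Cnh^2 .$$

(ii) Write $(N\psi)_i=(Nm)_i+N_{ii}\xi_i+(N^\circ\xi)_i$. The first two terms contribute $O_\prec(|m|^2+|I_0|h^2\tau^2)$. By (T2), we may replace $\xi$ in the third term by a conditionally independent copy $\xi'$. Given $I_0$, (T1) then yields
$$\sum_{i\in I_0}(N^\circ\xi')_i^2\prec|I_0|h+\tau^2|I_0|h^2\prec d\tau^{-4}+dh\tau^{-2}.$$
Now apply (A.2).

(iii) Decompose
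$$\psi^\top N\psi=\sum_iN_{ii}\xi_i^2+\xi^\top N^\circ\xi+\xi^\top(N+N^\top)m+m^\top Nm .$$
The last term is $O_\prec(\sqrt d)$. By (T1), the first differs from its conditional mean by $O_\prec(\sqrt n\,h+\tau^2h)=O_\prec(\sqrt d)$. After decoupling, both middle terms have the form $\xi^\top y$, with $y$ conditionally independent of $\xi$. By the proof of (i), $|y|\prec\sqrt d$ and $\|y\|_4\prec(nh^2)^{1/4}$. Hence (T1) gives $\xi^\top y\prec|y|+\tau\|y\|_4\prec\sqrt d$.

Finally, if $\nu=h$, then $\sum_i|\sigma_i^2-1||N_{ii}|\prec dh\tau^{-2}\le C\Lambda_0\sqrt d$. ∎

**Lemma A.3.** *We have*
$$\|\hat\psi\|_4^4\prec n,\qquad M-d\prec d\tau^{-2},\qquad\|\hat V-\mathrm I\|_F^2\prec d(h+\tau^{-4}),$$
$$\operatorname{tr}\hat V=M-\sum_ih_i^2+O_\prec(\Lambda_0\sqrt d). \tag{A.4}$$
*Consequently, $\operatorname{tr}(\hat V-\mathrm I)\prec\Lambda_0d$ and $\|\hat V\|^2\prec d$.*

*Proof.* By (T1), $\|\psi\|_4^4\prec n+\tau^4\le Cn$. By Lemma A.2, $\|H\psi\|_4^4\prec nh^2$. This proves the first bound.

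Let $V_0=\sum_i\psi_i^2x_ix_i^\top$, whose trace is $M$. Then $\|\mathbb E_\varepsilon V_0-\mathrm I\|\le C\tau^{-2}$. By (T1), the trace and the Frobenius norm of $V_0-\mathbb E_\varepsilon V_0$ are both $O_\prec(\sqrt n\,h+\tau^2h)=O_\prec(\sqrt{dh})$. Since $\sqrt{dh}\le Cd\tau^{-2}$, the second bound follows.

For the third, note that $\|\sum_ia_ix_ix_i^\top\|_F^2=\sum_{i,j}a_ia_jh_{ij}^2\le\sum_ia_i^2h_i$. Therefore
$$\|\hat V-V_0\|_F^2\prec h\,\|H\psi\|_4^2\,\|\hat\psi+\psi\|_4^2\prec dh .$$

Finally, let $B=\operatorname{diag}(h_i)$. Then $\operatorname{tr}\hat V-M=\psi^\top(HBH-HB-BH)\psi$. The matrix in this form has size $h$ and trace $-\sum_ih_i^2$, so Lemma A.2(iii) gives (A.4). ∎

The next two lemmas concern characteristic functions. We write $\phi_d$ for that of $(\chi_d^2-d)/\sqrt d$, and we put $\lambda=u/\sqrt d$.

**Lemma A.4.** *Fix $y_1,\dots,y_n\in\mathbb R^d$, and put $V=\sum_iy_iy_i^\top$ and $\beta=d^{-1}\sum_i|y_i|^4$. For $|u|\le L$,*
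$$\Big|\mathbb E\,e^{\mathrm i\lambda(|\sum_iU_iy_i|^2-\operatorname{tr}V)}-\phi_d(u)\Big|\le CL^4\Big\{\beta\Big(1+\beta+\frac{\|V\|^2}d\Big)+\frac{|\operatorname{tr}(V-\mathrm I)|+\|V-\mathrm I\|_F^2}d\Big\}.$$

*Proof.* Replace the $U_i$ one at a time by standard normal variables, which have the same first three moments. Let $S$ be the sum of the other summands at step $i$. The fourth derivative of $a\mapsto e^{\mathrm i\lambda|S+ay_i|^2}$ is bounded by
$$C\{\lambda^4(y_i^\top S)^4+\lambda^4a^4|y_i|^8+\lambda^2|y_i|^4\},$$
and $\mathbb E(y_i^\top S)^4\le C\|V\|^2|y_i|^4$. Summing the Taylor remainders gives the terms involving $\beta$.

For normal multipliers, the expectation equals $\exp\sum_jf(\nu_j)$, where the $\nu_j$ are the eigenvalues of $V$ and
$$f(\nu)=-\tfrac12\log(1-2\mathrm i\lambda\nu)-\mathrm i\lambda\nu .$$
Also $\phi_d(u)=e^{df(1)}$. Since $\operatorname{Re}f\le0$, $|f'(1)|\le2\lambda^2$ and $|f''|\le2\lambda^2$, expanding at $\nu=1$ gives the last term. ∎

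Let $I_1,I_2$ be the first and second halves of $\{1,\dots,n\}$. In the next lemma, "the weights" may include an independent copy of $(U_i)$.

**Lemma A.5.** *Let $d\ge L^2$ and $r\in\{d,2d\}$. Let a symmetric matrix $N$ and vectors $b_i\in\mathbb R^r$ be determined by the design and the weights. Suppose that, outside a negligible event, $N_{ij}=b_i^\top\Omega b_j$ for $i\ne j$, where $\Omega$ is diagonal with entries $\pm1$. Suppose also that, uniformly in $I$ and for $l=1,2$,*
$$\max_i|b_i|^2\prec h,\qquad\Big\|\sum_{i\in I}b_ib_i^\top\Big\|\prec h+\sqrt{|I|/n},\qquad\Big\|\sum_{i\in I_l}b_ib_i^\top-\tfrac12\mathrm I\Big\|\prec\sqrt h. \tag{A.5}$$
*Put $u_1=1/(\Lambda_0L^{k_1})$, with $k_1$ a large absolute constant. Then, outside a negligible event,*
$$\sup_{L\le|u|\le u_1}\big|\mathbb E_\varepsilon e^{\mathrm i\lambda\psi^\top N\psi}\big|\le Ce^{-cL^2}.$$

*Proof.* Condition on a design and weights for which the hypotheses hold. Let $\varphi_l$ be the characteristic function of $S_l=\sum_{i\in I_l}\psi_ib_i$. By (A.2), there is $c_1>0$ such that $|\mathbb E_\varepsilon e^{\mathrm ia\psi_i}|\le e^{-a^2/4}$ for $|a|\le c_1$.

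For $y\in\mathbb R^r$, at most $2|y|^2/c_1^2$ indices satisfy $|b_i^\top y|>c_1$. Let $|y|^2\le nL^{-k_2}$, with $k_2$ large. By (A.5), these indices contribute at most $|y|^2/8$ to $\sum_{i\in I_l}(b_i^\top y)^2$, while the whole sum is at least $3|y|^2/8$. Hence
$$|\varphi_l(y)|\le e^{-|y|^2/16}\qquad\text{if }|y|^2\le nL^{-k_2}. \tag{A.6}$$

The only term of $\psi^\top N\psi$ that involves both halves is $2S_1^\top\Omega S_2$. Let $\tilde S$ be the difference of two independent copies of $S_1$. Conditioning on the second half and applying the Cauchy–Schwarz inequality gives
$$\big|\mathbb E_\varepsilon e^{\mathrm i\lambda\psi^\top N\psi}\big|^2\le\mathbb E_\varepsilon|\varphi_2(2\lambda\Omega\tilde S)| .$$
By (T1), $|\tilde S|\prec\sqrt d$. Also $u_1^2\le CnL^{-2k_1}$. For large $k_1$, (A.6) therefore bounds the right side by $Ce^{-cL^2}$ plus
$$\mathbb E_\varepsilon e^{-\lambda^2|\tilde S|^2/4}=\mathbb E_\gamma|\varphi_1(\lambda\gamma/\sqrt2)|^2,\qquad\gamma\sim\mathcal N(0,\mathrm I_r).$$
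On the event $r/2\le|\gamma|^2\le2r$, we apply (A.6) once more. The last expression is thus at most $e^{-cu^2}+2e^{-cd}\le Ce^{-cL^2}$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

The second derivative of $a\mapsto e^{az-A_0^2a^2}$ is bounded by $2A_0^2e^{z^2/(4A_0^2)}$. Taylor's formula and Condition 2.1 thus give, for a unit vector $u$ and $b>0$,
$$\mathbb E\exp\big(b\psi_iu^\top Z_i-A_0^2b^2\psi_i^2\big)\le1+Cb\tau^{-3}+Cb^2 .$$
By Bernstein's inequality, $\sum_i\psi_i^2\le2n+C\tau^2t\le Cn$ with probability at least $1-e^{-t}$. Take $b=\sqrt{(d+t)/n}$ and apply Markov's inequality on a $1/2$-net of the sphere. With probability at least $1-2e^{-t}$,
$$\Big|\sum_i\psi_iZ_i\Big|\le C\{n\tau^{-3}+bn+(d+t)/b\}\le C\sqrt{n(d+t)}.$$

We now use the restricted strong convexity bound in Appendix B.1 of Chen and Zhou (2020). It states that, if $\tau\ge C$ and $n\ge C(d+t)$, then with probability at least $1-e^{-t}$,
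$$\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta^*),\theta-\theta^*\rangle\ge\tfrac n4|\Sigma^{1/2}(\theta-\theta^*)|^2\quad\text{whenever }|\Sigma^{1/2}(\theta-\theta^*)|\le c\tau .$$
On both events, convexity gives $|\Sigma^{1/2}(\hat\theta-\theta^*)|\le4n^{-1}|\sum_i\psi_iZ_i|$. ∎

### B.2 Wilks expansions

The first expansion retains the weighted Hessian $\mathrm I+G$.

**Proposition B.1.** *We have $2T-|g|^2\prec\Lambda_0\sqrt d$ and $2T^\flat-F\prec\Lambda_0\sqrt d$.*

*Proof.* **Step 1** (The non-quadratic part of the loss). Use the coordinates $\delta=(nS_n)^{1/2}\Sigma^{1/2}(\theta-\theta^*)$, in which $X_i^\top(\theta-\theta^*)=x_i^\top\delta$. Define
$$r_i(a)=\tfrac12a^2-\psi_ia+\ell_\tau(\varepsilon_i)-\ell_\tau(\varepsilon_i-a),\qquad\mathcal R(\delta)=\sum_ir_i(x_i^\top\delta).$$
Then $r_i(0)=r_i'(0)=0$ and $r_i''(a)=1\{|\varepsilon_i-a|>\tau\}$ almost everywhere. Thus $r_i$ is convex, $0\le r_i(a)\le a^2/2$ and $(r_i')^2\le2r_i$. Both $r_i$ and $r_i'$ vanish at $x_i^\top\delta$ unless $i$ belongs to
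$$I(\delta)=I_0\cup\{i:|x_i^\top\delta|>\tau/2\},\qquad\text{where }|I(\delta)|\le|I_0|+4|\delta|^2/\tau^2 .$$

Fix a large constant $C_1$. Lemma A.1(ii) gives $\mathcal R(\delta)\prec(h+\tau^{-1})|\delta|^2$ uniformly on $|\delta|\le2C_1\sqrt n$. We may therefore work on an event where $\|G\|\le1/2$ and $w\mathcal R(\delta)\le|\delta|^2/32$ on this ball. By convexity,
$$w\mathcal R(a+e)\le\tfrac w2\mathcal R(2a)+|e|^2/16\qquad(a\in\mathbb R^d,\ |e|\le C_1\sqrt n). \tag{B.1}$$
We also have the pointwise bound
$$\mathcal R(\delta)\le\tfrac12\sum_{i\in I_0}(x_i^\top\delta)^2+2\tau^{-2}\|Q\delta\|_4^4. \tag{B.2}$$
Let $g^\flat=(\mathrm I+G)^{-1}Q^\top(\mathrm I+D)\psi$. Both $Qg$ and $Qg^\flat$ have the form $N\psi$ with $N$ of size one. So Lemma A.2 and (B.2) give
$$|g|+|g^\flat|\prec\sqrt d,\qquad\varrho:=\mathcal R(2g)+\mathcal R(2g^\flat)\prec\Lambda_0\sqrt d. \tag{B.3}$$

**Step 2** (The original loss). In the new coordinates, $\mathcal L(\theta)-\mathcal L(\theta^*)$ equals $f(\delta)=\frac12|\delta|^2-g^\top\delta-\mathcal R(\delta)$. By (B.1), for $|e|\le C_1\sqrt n$,
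$$f(g)\le-\tfrac12|g|^2,\qquad f(g+e)\ge-\tfrac12|g|^2+\tfrac14|e|^2-\tfrac12\mathcal R(2g).$$
Since $f$ is convex, the point $\hat\delta=g+\hat e$ corresponding to $\hat\theta$ satisfies
$$|\hat e|^2\le2\mathcal R(2g),\qquad\mathcal R(\hat\delta)\le\mathcal R(2g),\qquad0\le2T-|g|^2\le\mathcal R(2g). \tag{B.4}$$
This proves the first claim.

The bound on $\hat e$ can be improved. The first-order condition reads $\hat e=\sum_{i\in I(\hat\delta)}r_i'(x_i^\top\hat\delta)x_i$, and $|I(\hat\delta)|/n\prec\tau^{-4}+h\tau^{-2}\le C\Lambda_0^2$. By Lemma A.1(ii),
$$|\hat e|^2\le2\Big\|\sum_{i\in I(\hat\delta)}x_ix_i^\top\Big\|\,\mathcal R(\hat\delta)\prec\Lambda_0^2\sqrt d. \tag{B.5}$$

**Step 3** (The weighted loss). Similarly, $\mathcal L^\flat(\theta)-\mathcal L^\flat(\theta^*)$ equals
$$f^\flat(\delta)=q(\delta)-\sum_iW_ir_i(x_i^\top\delta),\qquad q(\delta)=\tfrac12\delta^\top(\mathrm I+G)\delta-\psi^\top(\mathrm I+D)Q\delta .$$
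The function $q$ is minimized at $g^\flat$. Moreover, $\nabla q(g)=-s$ and $q(g)-q(g^\flat)=F/2$. By (B.1), for $|e|\le C_1\sqrt n$,
$$f^\flat(g^\flat)\le q(g^\flat)+\tfrac w2\varrho,\qquad f^\flat(g^\flat+e)\ge q(g^\flat)+\tfrac18|e|^2-\tfrac w2\varrho .$$

If $R<\infty$, the feasible set lies between two balls centred at $\hat\delta$, of radii $c\sqrt n$ and $C\sqrt n$. It therefore contains $g^\flat$ and lies within distance $C_1\sqrt n$ of it. If $R=\infty$, then $f^\flat$ is convex, and the last display confines its minimizers to the same region. In both cases the minimum is within $w\varrho/2$ of $q(g^\flat)$.

By (B.4), $f^\flat(\hat\delta)=q(g)-s^\top\hat e+O(w\varrho)$. Thus
$$|2T^\flat-F|\le2|s^\top\hat e|+Cw\varrho. \tag{B.6}$$
The vector $\hat e$ depends only on the data. Hence (T3), Lemma A.3 and (B.5) give $s^\top\hat e\prec\|\hat V\|^{1/2}|\hat e|\prec\Lambda_0\sqrt d$. ∎

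The second expansion contains the cancellation described in Section 1.2. Define
$$\mathcal A=|s|^2-\operatorname{tr}\hat V,\qquad J=\psi^\top DQGQ^\top D\psi,\qquad\Xi=\operatorname{tr}\{G^2(\mathrm I+G)^{-1}K\}.$$
Under the map $U\mapsto-U$, the variable $\mathcal A$ is even and $J$ is odd.

**Proposition B.2.** *We have $J\prec\sqrt{dh}$ and*
$$F-M=\mathcal A-J+\Xi+O_\prec(\Lambda_0\sqrt d). \tag{B.7}$$
*If $\omega=0$, then $\Xi=0$. If $\omega=1$, then*
$$\Xi=\operatorname{var}(U_1^2)\sum_ih_i^3-\operatorname{tr}(G^3K)+O_\prec(h\sqrt d+dh^{5/2}). \tag{B.8}$$
*In both cases, $\Xi\prec\Lambda\sqrt d$.*

*Proof.* By Lemma A.2(iii) with $\nu=\sqrt h$,
$$J=\sum_jU_j\Big(\sum_i\sigma_i^2U_i^2h_{ij}^2\Big)+O_\prec(\sqrt{dh}).$$
The inner sums are uniformly $O_\prec(h)$ and do not depend on the signs of the $U_i$. Given $(|U_i|)$, these signs may be taken independent and symmetric. So (T3) gives $J\prec\sqrt n\,h=\sqrt{dh}$.

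Next, $F=|s|^2-J+\psi^\top N\psi$, where
$$\begin{aligned}N&=P\{(\mathrm I+G)^{-1}-\mathrm I\}P^\top+DQGQ^\top D\\&=DQG^2Q^\top+QG^2Q^\top D-QG^3Q^\top+PG^2(\mathrm I+G)^{-1}P^\top .\end{aligned}$$
The second line shows that $N$ has size $h$. The first line and (A.3) give the exact identity
$$\operatorname{tr}N=\operatorname{tr}\big[\{(\mathrm I+G)^{-1}-\mathrm I\}(\mathrm I-G^2+K)\big]+\operatorname{tr}\{G(\mathrm I+K)\}=\operatorname{tr}G^2+\Xi .$$
Since $\sum_{i,j}h_{ij}^4\prec h^2d$, (T3) yields
$$\operatorname{tr}G^2=\sum_{i,j}U_iU_jh_{ij}^2=\sum_ih_i^2+O_\prec(h\sqrt d).$$
The term $\sum_ih_i^2$ cancels the one in (A.4), and Lemma A.2(iii) gives (B.7).

For (B.8), Lemma A.1 gives $\Xi=\operatorname{tr}(G^2K)-\operatorname{tr}(G^3K)+O_\prec(dh^{5/2})$. With $\eta_i=U_i^2-1$,
$$\operatorname{tr}(G^2K)=\sum_{i\ne j}U_iU_jh_{ij}\,x_i^\top Kx_j+\sum_j\eta_j\sum_ih_ih_{ij}^2+\sum_{i,j}\eta_i\eta_jh_ih_{ij}^2 .$$
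Apply (T3) to each sum, conditioning on $(|U_i|)$ in the first. The first is $O_\prec(h\sqrt d)$, and the second is $O_\prec(\sqrt n\,h^2)$. The third is $\operatorname{var}(U_1^2)\sum_ih_i^3+O_\prec(h^2\sqrt d)$. This proves (B.8). Its two leading terms are $O_\prec(dh^2)$, which gives the last claim. ∎

### B.3 A common reference distribution

Define a strictly increasing map $\mathcal T$, which may depend on the data, and a random variable $\mathcal Y$ by
$$\begin{aligned}\mathcal T(z)&=(2z-M)/\sqrt d,&\mathcal Y&=(\chi_d^2-d)/\sqrt d&&\text{if }d\ge L^2,\\ \mathcal T(z)&=\sqrt{2z},&\mathcal Y&=(\chi_d^2)^{1/2}&&\text{if }d<L^2.\end{aligned}$$
Let $\Psi$ be the distribution function of $\mathcal Y$. In both cases its density is bounded by an absolute constant.

**Proposition B.3.** *We have*
$$\sup_y|\mathbb P\{\mathcal T(T)\le y\}-\Psi(y)|\le C\Lambda L^k,\qquad\sup_y|\mathbb P^*\{\mathcal T(T^\flat)\le y\}-\Psi(y)|\prec\Lambda .$$

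*Proof.* Steps 1–4 treat the case $d\ge L^2$. By Proposition B.1 and the bounded density, we may replace $\mathcal T(T)$ by $\psi^\top H^\circ\psi/\sqrt d$ and $\mathcal T(T^\flat)$ by $(F-M)/\sqrt d$. Put
$$\phi(u)=\mathbb E_\varepsilon e^{\mathrm i\lambda\psi^\top H^\circ\psi},\qquad\phi^*(u)=\mathbb E^*e^{\mathrm i\lambda(F-M)} .$$

**Step 1** (Low frequencies, bootstrap). By symmetry of the weights,
$$\mathbb E^*e^{\mathrm i\lambda(\mathcal A-J)}=\mathbb E^*\{e^{\mathrm i\lambda\mathcal A}\cos(\lambda J)\}.$$
For $|u|\le L$, we have $1-\cos(\lambda J)\prec h$. Proposition B.2 therefore gives $\sup_{|u|\le L}|\phi^*(u)-\mathbb E^*e^{\mathrm i\lambda\mathcal A}|\prec\Lambda$. Apply Lemma A.4 with $y_i=\hat\psi_ix_i$. Lemma A.3 gives $\beta\prec h$ and controls the remaining terms. Hence
$$\sup_{|u|\le L}|\phi^*(u)-\phi_d(u)|\prec\Lambda .$$

**Step 2** (Low frequencies, data). Given the design, replace the $\xi_i$ one at a time by independent variables $\zeta_i$ uniform on $\{-\sigma_i,\sigma_i\}$. The form $\psi^\top H^\circ\psi$ is affine in each coordinate, and the first two moments agree. For $|u|\le L$, the total change in $\phi(u)$ is at most
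$$C|\lambda|^3\sum_i\big\{h_i^{3/2}+|(H^\circ m)_i|^3\big\}\prec d^{-3/2}\sqrt h\,(d+|m|^3)\le Cn^{-1/2}.$$
The form has now become $\zeta^\top H^\circ\zeta+2m^\top H^\circ\zeta+m^\top H^\circ m$. Its middle term is odd in $\zeta$. As in Step 1, dropping the last two terms changes the characteristic function by at most $C(\lambda^2+|\lambda|)|m|^2\prec\Lambda_0$.

To the first term we apply Lemma A.4, with random signs as multipliers and $y_i=\sigma_ix_i$. Here $\beta\prec h$ and $\|V-\mathrm I\|\le C\tau^{-2}$. It follows that
$$\sup_{|u|\le L}|\phi(u)-\phi_d(u)|\prec\Lambda_0 .$$

**Step 3** (High frequencies). Lemma A.5 with $b_i=x_i$ gives $|\phi(u)|\le Ce^{-cL^2}$ on $[L,u_1]$, outside a negligible event.

For $\phi^*$, let primes refer to an independent copy of the weights. Then $M$ cancels, and
$$|\phi^*(u)|^2=\mathbb E^*e^{\mathrm i\lambda(F-F')},\qquad F-F'=\psi^\top B\,\Omega B^\top\psi .$$
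The second identity holds outside a negligible event, with
$$B=\big[P(\mathrm I+G)^{-1/2},\ P'(\mathrm I+G')^{-1/2}\big],\qquad\Omega=\operatorname{diag}(\mathrm I,-\mathrm I).$$
The rows of $[DQ,D'Q]$ satisfy (A.5), by Lemma A.1 with $a_i=U_i^2$, $(U_i')^2$ and $U_iU_i'$. The rows of $B$ have norms $O_\prec(\sqrt h)$, and $\|B-[DQ,D'Q]\|\prec\sqrt h$. So they satisfy (A.5) as well.

We now integrate over the errors first and apply Lemma A.5. This gives $\mathbb E|\phi^*(u)|^2\le Ce^{-cL^2}$ on $[L,u_1]$. Since $\log u_1\le CL$, Markov's inequality shows that, outside a negligible event,
$$\int_L^{u_1}|\phi^*(u)|\,\frac{du}u\le Ce^{-cL^2}.$$
Also $|\phi_d(u)|=(1+4u^2/d)^{-d/4}\le e^{-cL^2}$ for $u\ge L$.

**Step 4** (Smoothing). Let $V$ have characteristic function $\phi_V$ equal to $\phi$ or $\phi^*$. Let $\epsilon=C\Lambda L^k$ be the bound from Steps 1 and 2; we may assume $\epsilon\le1$. The truncation inequality gives
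$$\mathbb P(|V|>2/\epsilon)\le\epsilon^{-1}\int_{-\epsilon}^{\epsilon}|1-\phi_V(u)|\,du\le4\epsilon .$$
Thus $\tilde V=V1\{|V|\le2/\epsilon\}$ has a characteristic function within $8\epsilon$ of $\phi_V$. It also satisfies $|\phi_{\tilde V}(u)-\phi_d(u)|\le C|u|/\epsilon$. By Esseen's inequality,
$$\sup_y|\mathbb P(\tilde V\le y)-\Psi(y)|\le C\int_0^{u_1}|\phi_{\tilde V}(u)-\phi_d(u)|\frac{du}u+\frac C{u_1}.$$
Splitting the integral at $\epsilon^2$ and $L$ bounds the right side by $CL\epsilon+C\Lambda_0L^{k_1}$. For $T$, we finally average over the design.

**Step 5** (Small dimension). Let $d<L^2$. Then $\sqrt h\prec\Lambda_0$, and Lemma A.2 gives $|g|+|g^\flat|+|s|\prec1$. By (B.2),
$$\varrho\prec|I_0|h+\tau^{-2}nh^2\prec\Lambda_0^2 .$$
From (B.4), (B.6) and $\|G\|\prec\Lambda_0$, we obtain
$$2T-|g|^2\prec\Lambda_0^2,\qquad2T^\flat-|s|^2\prec\Lambda_0|s|+\Lambda_0^2 .$$
For nonnegative numbers, $|a^2-b^2|\le\epsilon b+\epsilon^2$ implies $|a-b|\le2\epsilon$. Hence $\sqrt{2T}-|g|$ and $\sqrt{2T^\flat}-|s|$ are both $O_\prec(\Lambda_0)$.

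By (T4), the law of $s$ given the data is within $O_\prec(h^{3/2}\|\hat\psi\|_3^3)=O_\prec(n^{-1/2})$ of $\mathcal N(0,\hat V)$ on convex sets. Likewise, the law of $g$ given the design is within $O_\prec(n^{-1/2})$ of $\mathcal N(Q^\top m,\sum_i\sigma_i^2x_ix_i^\top)$. Both covariance matrices are within $O_\prec(\Lambda_0)$ of $\mathrm I$ in Frobenius norm. By Pinsker's inequality, they may be replaced by $\mathrm I$ at a cost of $O_\prec(\Lambda_0)$.

Finally, a noncentral chi-squared law is a Poisson mixture of central ones. With noncentrality $|Q^\top m|^2$, it is therefore within $|m|^2/2\prec\Lambda_0$ of $\chi_d^2$ in total variation. ∎

### B.4 Proof of Theorem 2.2

If $d<L^2$, the map $\mathcal T$ is not random, and the claim follows from Proposition B.3. If $d\ge L^2$, Lemma A.3 gives $(M-d)/\sqrt d\prec\sqrt d\,\tau^{-2}$. Since $\Psi$ is Lipschitz, we may replace $M$ by $d$ in Proposition B.3 at this additional cost. ∎

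### B.5 Proof of Theorem 2.3

Let $\epsilon=C\Lambda L^k$ be the bound in Proposition B.3. We have
$$\mathbb P^*(T^\flat<z_\alpha^\flat)\le1-\alpha\le\mathbb P^*(T^\flat\le z_\alpha^\flat),$$
and $\Psi$ is continuous. So, outside a negligible event, $|\Psi(\mathcal T(z^\flat_\alpha))-(1-\alpha)|\le\epsilon$ for all $\alpha$. Off that event,
$$\{\Psi(\mathcal T(T))>1-\alpha+\epsilon\}\subset\{T>z_\alpha^\flat\}\subset\{\Psi(\mathcal T(T))\ge1-\alpha-\epsilon\}.$$
The law of $\Psi(\mathcal T(T))$ is within $\epsilon$ of the uniform law in Kolmogorov distance. Hence $\Delta_n\le2\epsilon+Ce^{-cL^2}\le C\Lambda L^k$.

If $\omega=0$ and $\tau=vn^{1/4}$, then $\Lambda\le h+n^{-1/2}+h^{3/2}+(nd)^{-1/2}$, which gives (2.1). ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Let $T_1^\flat,T_2^\flat$ be computed from two independent sets of weights. Given the data, $\min(T_1^\flat,T_2^\flat)$ has the law of $z^\flat_\alpha$ when $\alpha$ is drawn from the density $2\alpha$ on $(0,1)$. Therefore
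$$\big|\mathbb P\{T\le\min(T_1^\flat,T_2^\flat)\}-\tfrac13\big|\le\Delta_n. \tag{C.1}$$
We compute this probability up to $o(\kappa)$, where $\kappa=d^{-1}\mathbb E\sum_ih_i^2$. By the Cauchy–Schwarz inequality, $\kappa\ge h$. So negligible events may be ignored.

**Step 1** (Reduction to Gaussian quadratic forms). The event $I_0\ne\emptyset$ is negligible. Lemma A.2(i) gives $\|Qg\|_\infty+\|Qg^\flat\|_\infty\prec n^{1/4}\sqrt h$. Hence $\psi=\varepsilon$ and $\varrho=0$ outside a negligible event. There, (B.4) and (B.6) give
$$2T=|Q^\top\varepsilon|^2,\qquad2T_j^\flat=|\zeta_j|^2,\qquad\zeta_j=(\mathrm I+G_j)^{-1/2}P_j^\top\varepsilon .$$
Condition on the design and the weights. Since $Q^\top P_j=0$, the variable $|Q^\top\varepsilon|^2\sim\chi_d^2$ is independent of $(\zeta_1,\zeta_2)$. By (A.3), the latter is centred Gaussian with covariance $\mathrm I+\Gamma$, where
$$\Gamma=\begin{pmatrix}-G_1&B\\B^\top&-G_2\end{pmatrix},\qquad B=(\mathrm I+G_1)^{-1/2}(G_3-G_1G_2)(\mathrm I+G_2)^{-1/2},$$
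and $G_3=Q^\top D_1D_2Q$.

Let $\mathcal E$ be the event that $\|G_j\|+|\operatorname{tr}G_j|/\sqrt d\le\eta:=CL^k\sqrt h$ for $j=1,2,3$. Its complement is negligible by Lemma A.1 and (T3), and $\eta^3=o(\kappa)$. On $\mathcal E$, we have $\|\Gamma\|\le C\eta$ and $\|B\|_F^2=\operatorname{tr}G_3^2+O(d\eta^3)$. Direct calculation gives
$$\mathbb E\operatorname{tr}G_j=0,\qquad\mathbb E(\operatorname{tr}G_1\operatorname{tr}G_2)=0,\qquad\mathbb E(\operatorname{tr}G_j)^2=\mathbb E\operatorname{tr}G_j^2=d\kappa .$$
Restricting to $\mathcal E$ changes the first expectation by $o(\kappa\sqrt d)$ and the others by $o(\kappa d)$. This follows from the Cauchy–Schwarz inequality, since $\|G_j\|\le1$ and $\mathbb E(\operatorname{tr}G_j)^4\le3d^2$.

**Step 2** (Laplace transforms). Put $\mathcal Y_j=(|\zeta_j|^2-d)/\sqrt d$. For $z\in\mathbb C^2$ with $|\operatorname{Re}z_j|\le1$, let
$$\Phi(z)=\mathbb E\big(1_{\mathcal E}\,e^{z_1\mathcal Y_1+z_2\mathcal Y_2}\big).$$
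Let $\Phi_0$ be the Laplace transform of two independent copies of $(\chi_d^2-d)/\sqrt d$. The Gaussian integral gives
$$\Phi(z)=\Phi_0(z)\,\mathbb E\{1_{\mathcal E}\det(\mathrm I-\Theta\Gamma)^{-1/2}\},\qquad\Theta=\operatorname{diag}(\vartheta_1\mathrm I,\vartheta_2\mathrm I),\qquad\vartheta_j=\frac{2z_j}{\sqrt d-2z_j}.$$
With $b=1+\min(|z|,\sqrt d)$, we have $\|\Theta\|\le Cb/\sqrt d$. Expanding the logarithm of the determinant shows that, on $\mathcal E$,
$$\det(\mathrm I-\Theta\Gamma)^{-1/2}=1+\tfrac12\operatorname{tr}(\Theta\Gamma)+\tfrac18\{\operatorname{tr}(\Theta\Gamma)\}^2+\tfrac14\operatorname{tr}\{(\Theta\Gamma)^2\}+O(\eta^3b^6e^{C\eta b^2}).$$
Taking expectations, we obtain, uniformly in $z$,
$$\frac{\Phi(z)-\Phi_0(z)}\kappa=\Phi_0(z)\Big\{\tfrac{3d}8(\vartheta_1^2+\vartheta_2^2)+\tfrac d2\vartheta_1\vartheta_2+o(1)\,b^6e^{C\eta b^2}\Big\}.$$

The right side converges pointwise to $\{\frac32(z_1^2+z_2^2)+2z_1z_2\}e^{z_1^2+z_2^2}$. This is the Laplace transform of $\partial_tp_t|_{t=0}$, where $p_t$ is the centred bivariate normal density with variances $2+3t$ and covariance $2t$. Moreover,
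$$|\Phi_0(z)|\le C\prod_{j=1}^2(1+c|z_j|^2/d)^{-d/4}.$$
For large $n$, the square root of this bound absorbs $b^6e^{C\eta b^2}$. The convergence is therefore dominated by $C\prod_j(1+|z_j|^2)^{-1}$.

Apply Fourier inversion on the four planes $\operatorname{Re}z=(\pm1,\pm1)$. The difference between the densities belonging to $\Phi$ and $\Phi_0$, divided by $\kappa$, converges to $\partial_tp_t|_{t=0}$ uniformly with weight $e^{|y_1|+|y_2|}$. Hence it also converges in $L^1(\mathbb R^2)$.

**Step 3** (Conclusion). Integrate these densities against $\mathbb P\{(\chi_d^2-d)/\sqrt d\le\min(y_1,y_2)\}$. This function converges uniformly to its $\mathcal N(0,2)$ counterpart. The density belonging to $\Phi_0$ gives exactly $1/3$. By the formula for a bivariate normal orthant probability,
$$\frac{\mathbb P\{T\le\min(T_1^\flat,T_2^\flat)\}-1/3}\kappa\longrightarrow\frac{\partial}{\partial t}\Big|_{t=0}\Big(\frac14+\frac1{2\pi}\arcsin\frac{2+2t}{4+3t}\Big)=\frac1{8\sqrt3\,\pi}.$$
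Together with (C.1) and $\kappa\ge d/n$, this proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Here $L\asymp\log n$, and constants may also depend on $a$. Under (A.1) and (A.2), Lemma A.2(iii) gives $\psi^\top H^\circ\psi\prec\sqrt d$, and (T3) gives $\mathcal A\prec\|\hat V\|_F\prec\sqrt d$. By Propositions B.1 and B.2,
$$2T=M+O_\prec(\sqrt d),\qquad2T^\flat=M+\Xi+O_\prec(\sqrt d). \tag{C.2}$$

**Part (i).** Condition (A.1) holds for large $n$. Jensen's inequality gives $\sum_ih_i^3\ge dh^2$, which exceeds $\sqrt d+dh^{5/2}$ by a positive power of $n$. The term $\operatorname{tr}(G^3K)$ is odd in $U$, so it is nonpositive with $\mathbb P^*$-probability at least $1/2$. Since $\operatorname{var}(U_1^2)>0$, (B.8) and (C.2) give
$$\mathbb P^*(T^\flat>T)\ge\tfrac12-o(1)$$
outside a negligible event. For $\alpha<1/2$ and large $n$, this forces $z^\flat_\alpha\ge T$.

**Part (ii).** By scaling, take $v=3$. Let $X$ consist of an intercept and $d-1$ independent standard normal variables. Independently of $X$, let $\varepsilon'$ take each of the values $-\tau$ and $2\tau$ with probability $\tau^{-4}$, and let it otherwise be a symmetric sign. Put
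$$\mu=\mathbb E\varepsilon'=\tau^{-3},\qquad\varepsilon=\varepsilon'-\mu .$$
Condition 2.1 holds for large $n$, with $\sigma\to1$.

Let $\theta'$ be $\theta^*$ with its intercept decreased by $\mu$, so that $Y=X^\top\theta'+\varepsilon'$. Since $\mathbb E\ell_\tau'(\varepsilon')=0$, the errors $\varepsilon'$ satisfy (A.1) and (A.2) with $m=0$ and with $\Lambda_0$ replaced by $\sqrt h+\sqrt d\,h$. Thus (C.2) holds with $T'=\mathcal L(\theta')-\mathcal L(\hat\theta)$ in place of $T$, and $\Xi\prec\sqrt d$. For fixed $\alpha$, it follows that $z_\alpha^\flat-T'\prec\sqrt d$.

On the other hand, convexity gives
$$T-T'=\sum_i\{\ell_\tau(\varepsilon_i'-\mu)-\ell_\tau(\varepsilon_i')\}\ge-\mu\sum_i\ell_\tau'(\varepsilon_i')+\frac{\mu^2}2\,\big|\{i:|\varepsilon_i'|=1\}\big| .$$
The first term on the right is $O_{\mathbb P}(\mu\sqrt n)$, and $n\mu^2\asymp\sqrt d\,n^{a-1/2}$. So $T-T'\ge n\mu^2/4$ with probability tending to one. This exceeds $\sqrt d$ by a positive power of $n$, and therefore $\mathbb P(T>z_\alpha^\flat)\to1$. ∎

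## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statist. Sinica* **6** 311–329.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49** 311–323.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

Chen, X. and Zhou, W.-X. (2020). Robust inference via multiplier bootstrap. *Ann. Statist.* **48** 1665–1691. arXiv:1903.07208.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. *Ann. Probab.* **23** 806–816.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Stat. Soc. Ser. B* **79** 247–265.

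Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* **34** 2065–2106.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50** 333–355.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. *Electron. J. Probab.* **26**. arXiv:1903.05964.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

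Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* **43** 2653–2675.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

Talagrand, M. (1989). Isoperimetry and integrability of the sum of independent Banach-space valued random variables. *Ann. Probab.* **17** 1546–1570.

Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* **48** 1922–1939.
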